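# Minimax Dynamic Regret with Untrusted Decision Predictions via Anchored Polyak Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax dynamic regret of online convex optimization when the learner receives an untrusted prediction of each round's minimizer. Let $P_T$ be the path length of the minimizers and $\bar E_T$ their total distance from the predictions. For $G$-Lipschitz losses on a set of diameter $D$, Zhang (2026) obtains the smaller of $O(G\bar E_T)$ and the prediction-free rate $O(G\sqrt{(D+P_T)DT})$, plus $O(GD\log\log T)$. Under the same assumptions, and likewise with $O(\log T)$ oracle queries per round, we obtain

$$O\Big(G\min\Big\{\bar E_T,\ \sqrt{(D+P_T)\bar E_T}\Big\}\Big)$$

without knowing $P_T$ or $\bar E_T$. This can be smaller than both earlier terms by a factor of order $T^{1/4}$. We also identify the leading constant. The dimension-free, horizon-free minimax regret is exactly $G\sqrt{B(2\bar E_T-B)}$ for $\bar E_T\ge B$, and $G\bar E_T$ otherwise, where $B$ is $P_T$ plus the circumradius of the decision set. For every fixed $\delta>0$, our algorithm attains this value up to a factor $1+\delta$ and an additive $O(GD)$. A second algorithm uses one subgradient per round and competes with arbitrary comparator sequences. Its bound has additional logarithms, which we prove necessary.

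## 1 Introduction

In online convex optimization (OCO), a learner repeatedly commits to a decision before seeing a convex loss. When the environment drifts, a natural benchmark is the sequence of per-round minimizers. The gap to this benchmark is the dynamic regret, and its size is governed by the path length $P_T$ of the sequence (Zinkevich, 2003).

Without side information, the optimal rate is $R^*=G\sqrt{T(D^2+2DP_T)}$ (Zhang et al., 2018). If predictions of the minimizers are available, Follow-The-Prediction (FTP) has regret at most $G\bar E_T$. Zhang (2026, Theorem 6) aggregates FTP with gradient descent experts, $N=O(\log T)$ in all, and proves

$$\mathrm{DReg}_T\le D^*+2\sqrt{GD\,D^*\ln N}+\tfrac{16}{3}GD\ln N+2GD,\qquad D^*=\min\{\tfrac54R^*,\,G\bar E_T\}.\tag{1}$$

This bound benefits from slow drift or from accurate predictions, but not from both together. For example, if $P_T=O(D)$ and $\bar E_T=D\sqrt T$, the average prediction error tends to zero, yet (1) is no better than the prediction-free rate $GD\sqrt T$. We show that the correct rate in this case is $GD\,T^{1/4}$.

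**Table 1:** Dynamic regret guarantees for $G=1$. Here $P$ is the comparator's path length, $E$ its total distance from the predictions, $P^{\rm res}$ the path length of the prediction residuals, and $R_0$ the circumradius. The function $V$, defined in (2), satisfies $V(B,E)\asymp\min\{E,\sqrt{BE}\}$.

| Method | Comparators | Guarantee |
|---|---|---|
| Ader (Zhang et al., 2018) | arbitrary | $O(R^*)$ |
| FTP | arbitrary | $E$ |
| Jacobsen & Cutkosky (2022), run on residuals | arbitrary | $\tilde O(D+\sqrt{(D+P^{\rm res})E})$ |
| Zhang (2026) | minimizers | $O(\min\{R^*,E\}+D\log\log T)$ |
| Variant I (Theorem 3) | arbitrary | $O\big(D+\sqrt{E(D\ln(e+E/D)+P\ln(eDT/E))}\big)$ |
| Variant II (Theorem 4) | minimizers | $(1+\delta)V(R_0+P,E)+O_\delta(D)$ |
| Lower bound (Theorem 5) | minimizers | $(1-o(1))V(R_0+P,E)$ |

Our starting point is an update that moves toward the prediction and then takes a Polyak step. An analysis in terms of unsquared distances shows that this update is exactly minimax. It requires the optimal value of each loss, however, and that value is unknown. We estimate it with a second algorithm whose regret has the right form up to logarithms. Running that algorithm $O(\log T)$ times on each revealed loss cancels the logarithms. Our contributions are the following.

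- We replace $\min\{R^*,G\bar E_T\}$ by a joint rate in $P_T$ and $\bar E_T$ that does not involve the horizon. The regret is zero when the predictions are perfect.
- We prove a matching lower bound, including the leading constant.
- We find the optimal rate against arbitrary comparators among algorithms with $O(GD)$ regret to the predictions. One subgradient per round suffices to attain it.

## 2 Related Work

### 2.1 Dynamic Regret in Online Convex Optimization

Zinkevich (2003) introduced path-length bounds, and Zhang et al. (2018) attained the optimal rate without knowing the path length. Wang et al. (2026) recover that rate by a reduction to switching regret. If each minimizer is disclosed after its round, replaying it gives regret $O(G(D+P_T))$ (see Yang et al., 2016). In our setting it is not disclosed. Theorem 5 shows that either ties among minimizers or a finite query budget rules out that rate.

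Jacobsen & Cutkosky (2022) prove bounds of order $\sqrt{(\max_t\|u_t\|+P)\sum_t\|u_t\|}$, up to logarithms, against comparators $u_t$. Zhang et al. (2023) refine these by centering at the comparator's mean. In both cases the center is fixed. Applying the first result to the residuals $u_t-\tilde x_t$, where $\tilde x_t$ is the prediction, gives the closest earlier bound of product form. It charges for the movement of the residuals, which can be of order $E$ even when the comparator is constant. Our bounds do not charge for the movement of the predictions.

### 2.2 Online Learning with Predictions and Advice

Optimistic methods use predictions of gradients (Rakhlin & Sridharan, 2013). The decision-prediction problem considered here is that of Zhang (2026), whose Online Anchor Mirror Descent already pulls iterates toward the predictions. Its refined bound contains a trajectory-dependent correction of either sign, and no improved rate in $(P_T,\bar E_T)$ is derived from it.

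Our first expert combines anchoring (Halpern, 1967; Zhang, 2026) with the step size of Polyak (1969). Related updates appear in passive-aggressive learning (Crammer et al., 2006) and in the shifting Perceptron (Cavallanti et al., 2007). The potential for our second expert is a dyadic analogue of the $x\log x$ regularizer of Jacobsen & Cutkosky (2022). The new ingredient is a rule for moving its center.

### 2.3 Expert Aggregation

Our meta-algorithm is assembled from known ideas: Prod (Cesa-Bianchi et al., 2007), its update on instantaneous regrets (Gaillard et al., 2014), and a frozen weight for a baseline expert (Even-Dar et al., 2008; Sani et al., 2014). We also add the outputs of learners, following Cutkosky (2019), and remove constraints following Cutkosky & Orabona (2018) and Cutkosky (2020). We include proofs of the versions used.

## 3 Problem Setup

In round $t\in[T]$, the learner receives a prediction $\tilde x_t\in\mathcal K$, plays $x_t\in\mathcal K$, and incurs $f_t(x_t)$. It may then query $f_t$. A *query* at $x\in\mathcal K$ returns $f_t(x)$ and a subgradient at $x$. We write $\Pi_{\mathcal K}$ for Euclidean projection and $[a]_+=\max\{a,0\}$.

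### 3.1 Assumptions

**Assumption 1.** $\mathcal K\subset\mathbb R^d$ is compact and convex, with diameter $D>0$.

**Assumption 2.** Each $f_t$ is convex, and the oracle's subgradients have norm at most $G$.

The learner knows $\mathcal K$, $G$ and $T$. Let $o\in\mathcal K$ and $R_0$ be the center and radius of the smallest ball containing $\mathcal K$. Then $D/2\le R_0\le D/\sqrt2$, where the upper bound is Jung's theorem.

### 3.2 Performance Measure

For a sequence $u=(u_1,\dots,u_T)$ in $\mathcal K$, define

$$\mathrm{Reg}_T(u)=\sum_{t=1}^T[f_t(x_t)-f_t(u_t)],\qquad P(u)=\sum_{t<T}\|u_{t+1}-u_t\|,\qquad E(u)=\sum_{t=1}^T\|\tilde x_t-u_t\|.$$

Note that $E(u)\le DT$. For any choice of minimizers $x_t^*\in\arg\min_{\mathcal K}f_t$, put $\mathrm{DReg}_T=\mathrm{Reg}_T(x^*)$, $P_T=P(x^*)$ and $\bar E_T=E(x^*)$.

Our rates are expressed through

$$V(B,E)=\begin{cases}E,&E\le B,\\ \sqrt{B(2E-B)},&E\ge B,\end{cases}\qquad W(P,E)=D\ln\Big(e+\frac ED\Big)+P\ln\frac{eDT}{E},\tag{2}$$

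with the convention $E\,W(P,E)=0$ at $E=0$. We have $\min\{E,\sqrt{BE}\}\le V(B,E)\le\min\{E,\sqrt{2BE}\}$.

## 4 Algorithms

We describe two base experts (Section 4.1), a rule for combining experts (Section 4.2), and two complete algorithms (Section 4.3).

### 4.1 Base Experts

**Anchored Polyak (AP).** This expert has a parameter $\tau\in(0,1]$ and receives hinge losses $\ell_t(x)=[b_t+\langle g_t,x\rangle]_+$ with $\|g_t\|\le G$. Put $\beta=(1-\tau^2)/(1+\tau^2)$ and $y_1=o$. It proposes $z_t$ and updates $y_t$ by

$$z_t=\beta y_t+(1-\beta)\tilde x_t,\qquad y_{t+1}=\Pi_{\mathcal K}\big(z_t-\ell_t(z_t)\,g_t/G^2\big).\tag{3}$$

At $\tau=1$ it coincides with FTP.

**Recentered Descent (RD).** This expert runs gradient descent in phases, starting from a center $c$ with a step size proportional to a radius $\rho$. If the gradients accumulate quickly, it doubles the radius. Otherwise it moves the center to the average recent prediction. Its proposals may lie outside $\mathcal K$.

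> **Algorithm 1: RD with integer parameters $n\ge1$, $j\ge0$**
>
> Initialize $c=o$, $\rho=D$, $S=0$, and begin a phase. In each round:
>
> 1. Propose $z_t=c-\rho S/n$. Receive $g_t$ and set $S\leftarrow S+g_t/G$.
> 2. If the phase has lasted $n^2$ rounds, end it as a *full* phase. Let $c'$ be the average of its predictions. Set $\rho\leftarrow\min\{D,\ \rho/2+\|c'-c\|+2^{-j}D\}$ and then $c\leftarrow c'$.
> 3. Otherwise, if $\|S\|\ge5n$, end it as a *short* phase and set $\rho\leftarrow\min\{2\rho,D\}$.
> 4. If the phase ended, reset $S=0$ and begin a new one.

### 4.2 Meta-Algorithm

*Baseline Prod* combines a baseline expert $0$ with experts $1,\dots,N$. It has a rate $\eta\in(0,1/2]$ and initial weights $w_1^i=\pi_i>0$ for $i\ge1$, with $\sum_i\pi_i\le1$. In round $t$ it uses the distribution

$$p_t\propto(1,\ \eta w_t^1,\ \dots,\ \eta w_t^N).$$

It receives losses $\lambda_t^0,\dots,\lambda_t^N$ that differ pairwise by at most $1$. It computes $r_t^i=\sum_kp_t^k\lambda_t^k-\lambda_t^i$ and sets $w_{t+1}^i=w_t^i(1+\eta r_t^i)$ for $i\ge1$. The baseline will always be FTP.

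### 4.3 The Complete Framework

**Variant I (one subgradient).** Each RD expert is mixed separately with FTP, and the resulting corrections to the prediction are added.

> **Algorithm 2: Variant I**
>
> Let $J=\lceil\log_2T\rceil$. For each $(i,j)\in\{0,\dots,J\}^2$, maintain RD with parameters $(n=2^i,j)$. Pair it with FTP in its own Baseline Prod, with rate $1/(5n)$ and initial weight $\pi_{ij}=2^{-i-(J-j)-2}$. In each round:
>
> 1. Let $v_t^{ij}$ be the Prod mixture of $\tilde x_t$ and the proposal $z_t^{ij}$.
> 2. Form $\hat x_t=\tilde x_t+\sum_{i,j}(v_t^{ij}-\tilde x_t)$. Play $x_t=\Pi_{\mathcal K}(\hat x_t)$ and obtain $g_t\in\partial f_t(x_t)$.
> 3. Let $\nu_t$ be the unit vector along $\hat x_t-x_t$, or zero if $\hat x_t=x_t$. Set $\hat g_t=g_t+[-\langle g_t,\nu_t\rangle]_+\nu_t$.
> 4. Give $\hat g_t$ to every RD expert. Give the Prod of pair $(i,j)$ the losses $\langle\hat g_t,\tilde x_t\rangle/(6GD)$ and $\langle\hat g_t,z_t^{ij}\rangle/(6GD)$.

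**Variant II (minimax).** Here the AP experts determine the decisions, and Variant I serves only to estimate optimal values. Given $\delta\in(0,1]$, set

$$\eta=\frac{\delta}{10},\qquad N=1+\Big\lceil\frac{\ln(2\sqrt T)}{\ln(1+\eta)}\Big\rceil,\qquad \tau_i=(1+\eta)^{1-i},\qquad \pi_i=\frac{\eta^2\tau_i}{2}\quad(i\in[N]).$$

Then $\sum_i\pi_i\le\eta$. Let $M$ be the least positive integer with $M\ge2(220/\eta)^2\ln(4MT)$, so that $M=O(\delta^{-2}\log(2T/\delta))$.

> **Algorithm 3: Variant II**
>
> Maintain AP experts with parameters $\tau_1,\dots,\tau_N$, Baseline Prod with parameters $(\eta,\pi)$, and one copy of Variant I with horizon $MT$. Put $z_t^0=\tilde x_t$. Call round $t$ a *warm-up* round if $\sum_{s<t}(f_s(\tilde x_s)-m_s)\le GD$. In each round:
>
> 1. Play $x_t=\tilde x_t$ in a warm-up round, and $x_t=\sum_{i=0}^Np_t^iz_t^i$ otherwise.
> 2. Advance Variant I by $M$ steps, each with prediction $\tilde x_t$ and loss $f_t$. Let $m_t$ be the least value of $f_t$ among these $M$ query points and $\tilde x_t$.
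> 3. Unless this is a warm-up round, query $x_t$ to obtain $f_t(x_t)$ and $g_t$, and form $\ell_t(x)=[f_t(x_t)+\langle g_t,x-x_t\rangle-m_t]_+$. Update the AP experts with $\ell_t$, and Prod with the losses $\ell_t(z_t^i)/(GD)$.

Per round, Variant I uses one subgradient, one projection and $O(d\log^2T)$ further arithmetic operations. For fixed $\delta$, Variant II uses $O(\log T)$ queries, $O(\log T)$ projections and $O(d\log^3T)$ further operations.

## 5 Main Results

We first state three lemmas, then bound the individual experts and the two variants, and finally give lower bounds. Appendix A proves the lemmas and Appendix B proves the theorems.

### 5.1 Key Lemmas

**Lemma 1 (Baseline Prod).** *We have $\sum_tr_t^0\le\sum_i\pi_i$, and for every $i\ge1$,*

$$\sum_tr_t^i\le\eta\sum_t(r_t^i)^2+\frac1\eta\ln\frac{1-\sum_tr_t^0}{\pi_i}.$$

**Lemma 2 (Constraint removal; Cutkosky, 2020).** *In Algorithm 2, $\|\hat g_t\|\le G$ and $\langle g_t,x_t-u\rangle\le\langle\hat g_t,\hat x_t-u\rangle$ for all $u\in\mathcal K$.*

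The next lemma describes the potential used for RD. Its first argument will be the distance from the center to the comparator.

**Lemma 3 (Radius potential).** *Let $\epsilon=2^{-j}D$. For $a\in[0,D]$ and $\rho\in[\epsilon,D]$, define*

$$\Phi(a,\rho)=7\sum_{k\ge0}[a-2^k\rho]_++17a+3\rho.$$

1. *$\Phi(\cdot,\rho)$ is $(17+7j)$-Lipschitz on $[0,D]$.*
2. *$\Phi(a,\min\{2\rho,D\})-\Phi(a,\rho)\le3\rho-7[a-\rho]_+$.*
3. *If $a'\in[0,D]$, $|a-a'|\le s\le a+a'$ and $\rho'=\min\{D,\rho/2+s+\epsilon\}$, then $\Phi(a',\rho')-\Phi(a,\rho)\le20a'+3\epsilon-7a-\frac32\rho$.*

### 5.2 Individual Expert Bounds

**Theorem 1 (AP bound).** *If $u_t\in\mathcal K$ and $\ell_t(u_t)=0$ for all $t$, then AP satisfies*

$$\sum_t\ell_t(z_t)\le G\Big[\frac{1-\tau^2}{2\tau}\big(R_0+P(u)\big)+\tau E(u)\Big].$$

Write $B=R_0+P(u)$ and $E=E(u)$. The bracket equals $V(B,E)$ at $\tau=1$ if $E\le B$, and at $\tau=B/V(B,E)$ otherwise.

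**Theorem 2 (RD bound).** *For arbitrary vectors $g_t$ of norm at most $G$, RD satisfies $\|z_t-\tilde x_t\|\le6D$. For every sequence $u$ in $\mathcal K$,*

$$\frac1G\sum_t\langle g_t,z_t-u_t\rangle+\frac1{5n}\sum_t\|z_t-u_t\|\le n\big(20D+(50+7j)P(u)\big)+\frac{20E(u)+3\cdot2^{-j}DT}{n}.$$

The second sum on the left will pay for the quadratic term in Lemma 1.

### 5.3 Combined Guarantees

**Theorem 3 (Variant I).** *For every sequence $u$ in $\mathcal K$, with $P=P(u)$ and $E=E(u)$,*

$$\mathrm{Reg}_T(u)\le6GD+G\min\big\{E,\ 220\sqrt{E\,W(P,E)}\big\}.$$

Our main result removes the logarithms when the comparators are minimizers.

**Theorem 4 (Variant II).** *Let $F_T=\sum_t[f_t(\tilde x_t)-f_t(x_t^*)]\le G\bar E_T$ be the regret of FTP. For every choice of minimizers, Variant II satisfies both*

$$\mathrm{DReg}_T\le F_T+\delta\min\{F_T,GD\}\tag{4}$$

*and*

$$\mathrm{DReg}_T\le(1+\delta)\,G\,V(R_0+P_T,\bar E_T)+\frac{110\,GD}{\delta}\ln\frac{10}{\delta}.\tag{5}$$

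*In particular, for fixed $\delta$,*

$$\mathrm{DReg}_T=O\Big(G\min\Big\{\bar E_T,\sqrt{(D+P_T)\bar E_T}\Big\}\Big).\tag{6}$$

The leading constants of (1) are preserved. Indeed, $\bar E_T\le DT$ and $R_0\le D/\sqrt2$ give $GV(R_0+P_T,\bar E_T)\le2^{1/4}R^*$. Since $1.05\cdot2^{1/4}<5/4$, the choice $\delta=1/20$ in (4) and (5) yields $\mathrm{DReg}_T\le D^*+O(GD)$.

**Remark 1.** Doubling the pools allows $P$ to be replaced by $\min\{P,P^{\rm res}\}$ in Theorems 3 and 4, with different absolute constants. Here $P^{\rm res}$ is the path length of $u_t-\tilde x_t$. Add AP copies that replace $y_t$ by $\Pi_{\mathcal K}(y_t+\tilde x_t-\tilde x_{t-1})$ before every proposal but the first. For these copies, the telescoping step in Appendix B.1 costs $P^{\rm res}$. Also add RD copies that run with zero predictions on the ball of radius $D$ about the origin and propose $\tilde x_t+z_t$. Theorem 2 applies to them with comparators $u_t-\tilde x_t$ and diameter $2D$. The aggregation proofs use only these expert bounds.

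### 5.4 Lower Bounds

In this subsection the learner may be randomized and may know $T$ and the budgets $P\ge0$ and $E>0$. Except in Theorem 5(c), it may observe all of $f_t$ after playing.

**Theorem 5 (Minimizers).** *Let $\mathcal K$ be a Euclidean ball of radius $R_0$ in dimension $d\ge T$. Consider instances with $P_T\le P$ and $\bar E_T\le E$.*

*(a) For every $\kappa>0$ and all sufficiently large $T$, every learner has $\mathbb E\,\mathrm{DReg}_T\ge(1-\kappa)GV(R_0+P,E)$ on some such instance.*

*(b) For every $T\ge E/D$, every learner has $\mathbb E\,\mathrm{DReg}_T\ge\frac16GV(R_0+P,E)$ on some such instance.*

*(c) If the learner's feedback consists of at most $Q$ queries per round and $d\ge(Q+1)T$, then (a) and (b) hold with losses that have unique minimizers.*

A learner that sees $f_t$ and knows the budgets can play a single tuned AP expert, with $\ell_t(x)=[f_t(x_t)+\langle g_t,x-x_t\rangle-\min_{\mathcal K} f_t]_+$. By Theorem 1, its regret is at most $GV(R_0+P,E)$. Hence **the minimax regret, in the worst case over horizons and decision sets of circumradius $R_0$, is exactly $GV(R_0+P,E)$**.

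**Theorem 6 (Arbitrary comparators).** *Let $\mathcal K=[-D/2,D/2]$ and $E\le DT$. For every learner there are linear losses, predictions, and a sequence $u$ with $P(u)\le P$ and $E(u)\le E$, such that*

$$\mathbb E\,\mathrm{Reg}_T(u)\ge c\,G\min\Big\{E,\sqrt{E\big(D+P\ln(eDT/E)\big)}\Big\},\tag{7}$$

*where $c>0$ is absolute. If the learner's expected regret against the prediction sequence is always at most $\kappa GD$, the right side can be replaced by $c_\kappa G\min\{E,\sqrt{E\,W(P,E)}\}$, where $c_\kappa>0$ depends only on $\kappa$.*

Variant I meets the last condition with $\kappa=6$, so both logarithms in Theorem 3 are necessary for such a guarantee. Inequality (7) also shows that (6) cannot extend to arbitrary comparators.

## 6 Examples

We compare the guarantees analytically and report no experiments.

**Polynomial budgets.** Let $G=D=1$, $P_T=T^a$ and $\bar E_T=T^b$, with $0\le a<b<1$. The exponent of $T$ in (1) is $\min\{(1+a)/2,b\}$. In (6) it is $(a+b)/2$, which is strictly smaller throughout this range.

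**Persistent noise.** If every prediction is within distance $\sigma$ of the minimizer, (6) gives $O(\sqrt{\sigma/D}\,R^*)$. When the errors equal a fixed $\sigma>0$ and $P_T=o(T)$, bound (1) eventually shows no gain over $R^*$.

**Delayed predictions.** Suppose the minimizer changes $S\ge1$ times, and the predictions are exact except for $L$ rounds after each change. Bound (1) gives $O(GD(\min\{\sqrt{ST},SL\}+\log\log T))$, whereas (6) gives $O(GDS\sqrt L)$.

## 7 Conclusion

Once the prediction error exceeds $D+P_T$, the optimal dynamic regret scales with the geometric mean of these two quantities. Anchored Polyak steps attain the exact minimax value, and $O(\log T)$ queries per round suffice to approach it without knowing the path length, the prediction error or the optimal values.

The results have some limitations. Theorem 5 uses high dimension and does not exclude better bounds against minimizers in fixed dimension. Variant II makes its queries sequentially within a round and uses more arithmetic than the algorithm of Zhang (2026). The constants in its query count and additive term are large and have not been optimized.

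## A Proofs of Lemmas

In both appendices we rescale the losses so that $G=1$.

### A.1 Proof of Lemma 1

Since $|\eta r_t^i|\le1/2$, the weights stay positive. The identity $\sum_{i\ge0}p_t^ir_t^i=0$ gives $\eta\sum_{i\ge1}w_t^ir_t^i=-r_t^0$. Summing the updates,

$$0<\sum_{i\ge1}w_{T+1}^i=\sum_i\pi_i-\sum_tr_t^0.$$

This proves the first claim and shows that $w_{T+1}^i\le1-\sum_tr_t^0$. The inequality $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$ gives

$$\ln w_{T+1}^i\ge\ln\pi_i+\eta\sum_tr_t^i-\eta^2\sum_t(r_t^i)^2.$$

The two bounds on $w_{T+1}^i$ yield the second claim. ∎

### A.2 Proof of Lemma 2

The vector $\hat g_t$ is either $g_t$ or its projection onto $\nu_t^\perp$, so $\|\hat g_t\|\le\|g_t\|$. By construction $\langle\hat g_t,\nu_t\rangle\ge0$. The optimality condition for projection gives $\langle\nu_t,x_t-u\rangle\ge0$. Using these two facts in turn,

$$\langle\hat g_t,\hat x_t-u\rangle\ge\langle\hat g_t,x_t-u\rangle\ge\langle g_t,x_t-u\rangle.\qquad∎$$

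### A.3 Proof of Lemma 3

Write $\psi(a,\rho)=\sum_{k\ge0}[a-2^k\rho]_+$ for any $\rho>0$.

*Part 1.* If $\rho\ge\epsilon$, the terms with $k\ge j$ vanish on $[0,D]$. Each of the other $j$ terms is $1$-Lipschitz.

*Part 2.* Since $a\le D$, we have $\psi(a,\min\{2\rho,D\})=\psi(a,2\rho)=\psi(a,\rho)-[a-\rho]_+$. The radius increases by at most $\rho$.

*Part 3.* If $\rho'=D$, then $\psi(a',\rho')=0$. Otherwise $\rho'\ge\rho/2+s$, and $a'\le a+s$ gives $a'-2^k\rho'\le a-2^{k-1}\rho$ for all $k\ge0$. In both cases,

$$\psi(a',\rho')\le\psi(a,\rho/2)\le a+\psi(a,\rho).$$

Also $\rho'-\rho\le a+a'+\epsilon-\rho/2$. The change in $\Phi$ is therefore at most $7a+17(a'-a)+3(a+a'+\epsilon-\rho/2)$, which is the stated bound. ∎

## B Proofs of Theorems

### B.1 Proof of Theorem 1

Let $l_t=\ell_t(z_t)$. If $l_t>0$, then $\ell_t(u_t)=0$ implies $\langle g_t,z_t-u_t\rangle\ge l_t$. Since projection is nonexpansive, in every round

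$$\|y_{t+1}-u_t\|^2\le\|z_t-u_t\|^2-2l_t\langle g_t,z_t-u_t\rangle+l_t^2\le\|z_t-u_t\|^2-l_t^2.$$

Put $\sigma=2\tau/(1+\tau^2)$, so that $\sigma^2+\beta^2=1$. Cauchy–Schwarz in $\mathbb R^2$, followed by the triangle inequality in (3), gives

$$\sigma l_t+\beta\|y_{t+1}-u_t\|\le\|z_t-u_t\|\le\beta\|y_t-u_t\|+(1-\beta)\|\tilde x_t-u_t\|.$$

Sum over $t$, using $\|y_1-u_1\|\le R_0$ and $\|y_t-u_t\|\le\|y_t-u_{t-1}\|+\|u_t-u_{t-1}\|$. This gives

$$\sigma\sum_tl_t\le\beta(R_0+P(u))+(1-\beta)E(u).$$

Finally, $\beta/\sigma=(1-\tau^2)/(2\tau)$ and $(1-\beta)/\sigma=\tau$. ∎

### B.2 Proof of Theorem 2

Let $\epsilon=2^{-j}D$ and $u_{T+1}=u_T$. At all times $c\in\mathcal K$ and $\rho\in[\epsilon,D]$. We have $\|S\|<5n$ whenever a proposal is made, and $\|S\|\le6n$ after every addition. In particular $\|z_t-c\|\le5\rho$, so $\|z_t-\tilde x_t\|\le6D$.

**Cost of one phase.** Consider a phase $I$ with center $c$, radius $\rho$ and final gradient sum $S$. Let $v$ be its first comparator, and put

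$$a=\|c-v\|,\qquad p=\sum_{t\in I}\|u_{t+1}-u_t\|,\qquad\mu=\|S\|/n\le6.$$

Since $|I|\le n^2$, the following bounds hold:

$$\begin{aligned}
\sum_{t\in I}\langle g_t,z_t-c\rangle&=-\frac{\rho}{2n}\Big(\|S\|^2-\sum_{t\in I}\|g_t\|^2\Big)\le\frac{n\rho}{2}(1-\mu^2),\\
\sum_{t\in I}\langle g_t,c-v\rangle&\le n\mu a,\\
\sum_{t\in I}\langle g_t,v-u_t\rangle&=\sum_{k\in I}\Big\langle\sum_{t\in I,\,t>k}g_t,\ u_k-u_{k+1}\Big\rangle\le12np,\\
\frac1{5n}\sum_{t\in I}\|z_t-u_t\|&\le n\Big(\rho+\frac{a+p}{5}\Big).
\end{aligned}$$

Let $nC_I$ be the sum of the four left sides. This is the contribution of $I$ to the left side of the theorem, and

$$C_I\le(\mu+\tfrac15)a+\tfrac12(3-\mu^2)\rho+13p\le7a+\tfrac32\rho+13p.\tag{8}$$

**Short phases.** Here $\mu\in[5,6]$. Substituting $a\le[a-\rho]_++\rho$ into the first bound of (8) gives

$$C_I\le7[a-\rho]_++(\mu+1.7-\mu^2/2)\rho+13p\le7[a-\rho]_+-3\rho+13p.$$

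By Lemma 3(2), the new radius $\rho'$ satisfies $C_I+\Phi(a,\rho')-\Phi(a,\rho)\le13p$.

**Full phases.** The new center satisfies $a':=\|c'-v\|\le p+n^{-2}\sum_{t\in I}\|\tilde x_t-u_t\|$. Apply Lemma 3(3) with $s=\|c'-c\|$ and add (8):

$$C_I+\Phi(a',\rho')-\Phi(a,\rho)\le33p+3\epsilon+\frac{20}{n^2}\sum_{t\in I}\|\tilde x_t-u_t\|.$$

**Summation.** Replacing $v$ by the first comparator of the next phase increases the potential by at most $(17+7j)p$, by Lemma 3(1). If the last phase is unfinished, (8) gives $C_I-\Phi(a,\rho)\le13p$ for it. The potential is nonnegative and initially at most $20D$. There are at most $T/n^2$ full phases. Hence

$$\sum_IC_I\le20D+(50+7j)P(u)+\frac{20E(u)+3\epsilon T}{n^2}.$$

Multiplying by $n$ proves the theorem. ∎

### B.3 Proof of Theorem 3

By Lemma 2 and Theorem 2, the two losses given to each Prod differ by at most $1$. Lemma 1 therefore gives $\sum_t\langle\hat g_t,v_t^{ij}-\tilde x_t\rangle\le6D\pi_{ij}$. Also $\sum_{i,j}\pi_{ij}\le1$.

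By convexity and Lemma 2, $\mathrm{Reg}_T(u)\le\sum_t\langle\hat g_t,\hat x_t-u_t\rangle$. Expanding $\hat x_t$ yields $\mathrm{Reg}_T(u)\le6D+E$ and, for every pair $(i,j)$,

$$\mathrm{Reg}_T(u)\le6D+A_{ij},\qquad A_{ij}=\sum_t\langle\hat g_t,v_t^{ij}-u_t\rangle.\tag{9}$$

Write $W=W(P,E)$. If $E=0$ or $E\le W$, the bound $6D+E$ suffices. Otherwise $y:=E/D\in(1,T]$, since $W\ge D$. Choose

$$j=\lceil\log_2(T/y)\rceil,\qquad n=2^i\in\big(\tfrac12\sqrt{E/W},\ \sqrt{E/W}\big].$$

Both indices lie in $\{0,\dots,J\}$. We have $2^{-j}DT\le E$ and $50+7j\le61\ln(eT/y)$. Moreover, $n\le\sqrt y$ and $2^{J-j}\le2y$, so

$$\ln\frac{1+y}{\pi_{ij}}\le\ln\big(8y^{3/2}(1+y)\big)\le5\ln(e+y).$$

If $A_{ij}\le0$, then (9) finishes the proof. Otherwise, the Prod of this pair satisfies

$$-6D\sum_tr_t^0=\sum_t\langle\hat g_t,\tilde x_t-u_t\rangle-A_{ij}\le E.$$

It also satisfies $(r_t^1)^2\le|r_t^1|\le\|z_t^{ij}-\tilde x_t\|/(6D)$. Lemma 1 and the triangle inequality give

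$$\sum_t\langle\hat g_t,v_t^{ij}-z_t^{ij}\rangle\le\frac1{5n}\Big(E+\sum_t\|z_t^{ij}-u_t\|\Big)+150\,nD\ln(e+y).$$

Adding Theorem 2 cancels the sum of distances and leaves

$$A_{ij}\le170\,nW+24E/n\le218\sqrt{EW}.\qquad∎$$

### B.4 Proof of Theorem 4

Write $E=\bar E_T$, $B=R_0+P_T$, $V=V(B,E)$ and $f_t^*=f_t(x_t^*)$.

**Decomposition.** We have $f_t^*\le m_t\le f_t(\tilde x_t)\le f_t^*+D$. Thus the warm-up rounds form an initial segment, and

$$A:=\sum_{t\text{ warm-up}}(f_t(\tilde x_t)-m_t)\le2D.$$

In each later round, the subgradient inequality gives $\ell_t(x)\le[f_t(x)-m_t]_+$ on $\mathcal K$. Consequently

$$\ell_t(x_t^*)=0,\qquad\ell_t(\tilde x_t)\le f_t(\tilde x_t)-m_t,\qquad0\le\ell_t\le D\ \text{ on }\mathcal K.\tag{10}$$

Lemma 1 and Theorem 1 therefore apply to these rounds. Put $\bar\ell_t=\sum_ip_t^i\ell_t(z_t^i)$. By convexity, $f_t(x_t)-m_t\le\ell_t(x_t)\le\bar\ell_t$. Let $L$ and $L_i$ be the sums of $\bar\ell_t$ and $\ell_t(z_t^i)$ over the rounds after the warm-up. With $\Delta=\sum_{t=1}^T(m_t-f_t^*)$, we obtain

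$$\mathrm{DReg}_T\le A+L+\Delta.\tag{11}$$

**Proof of (4).** If every round is a warm-up round, then $\mathrm{DReg}_T=F_T$. Otherwise $F_T\ge A>D$. Lemma 1 gives $L\le L_0+\eta D$, and (10) gives $A+L_0+\Delta\le F_T$. Substituting into (11) proves (4).

If $E\le\max\{B,D\}$, then (4) already implies (5). For the rest of the proof of (5), assume $E>\max\{B,D\}$. Then $\sqrt{BE}\le V\le\sqrt{2BE}$.

**Error in the estimated values.** Apply Theorem 3 to the internal copy of Variant I, with each $x_t^*$ repeated $M$ times. This comparator has horizon $MT$, path length $P_T$ and prediction error $ME$. Since $D<E\le DT$, both logarithms in (2) are at most $\ln(4MT)$. Each of the $M$ values queried in round $t$ is at least $m_t$. Using $D+P_T\le2B$, we get

$$M\Delta\le6D+220\sqrt{2MEB\ln(4MT)}.$$

The choice of $M$ then gives

$$\Delta\le6D+\eta V.\tag{12}$$

**Loss of the mixture.** Let $\tau^*=B/V$. Then $1\ge\tau^*\ge\sqrt{B/(2E)}\ge1/(2\sqrt T)$, so some $\tau_i$ lies in $[\tau^*,(1+\eta)\tau^*]$. Discarding the warm-up rounds increases neither the path length nor the prediction error. Since $(1-\tau^2)/(2\tau)$ is decreasing, Theorem 1 gives $L_i\le(1+\eta)V$.

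In Lemma 1 we have $D(r_t^i)^2\le\bar\ell_t+\ell_t(z_t^i)$ and $-\sum_tr_t^0\le L_0/D\le E/D$. Therefore

$$(1-\eta)L\le(1+\eta)L_i+\frac D\eta\ln\frac{1+E/D}{\pi_i}.$$

Put $x=V/D$. Since $B\ge D/2$, we have $E/D\le2x^2$ and $1/\pi_i\le4x/\eta^2$. Using $1+x\le\eta^{-2}e^{\eta^2x}$ and $\eta\le1/10$,

$$\ln\frac{1+E/D}{\pi_i}\le\ln\frac{8(1+x)^3}{\eta^2}\le3\eta^2x+9\ln\frac1\eta.$$

It follows that

$$L\le\frac{(1+\eta)^2+3\eta}{1-\eta}\,V+\frac{10D}{\eta}\ln\frac1\eta\le(1+7\eta)V+\frac{10D}{\eta}\ln\frac1\eta.$$

Together with (11) and (12), this gives $\mathrm{DReg}_T\le(1+8\eta)V+11D\eta^{-1}\ln(1/\eta)$, which implies (5).

**Proof of (6).** If $E\le D$, use (4). If $E>D$, use (5) and the inequality $D\le\min\{E,\sqrt{(D+P_T)E}\}$. ∎

### B.5 Proof of Theorem 5

Center $\mathcal K$ at the origin, put $B=R_0+P$, and write $x(i)$ for the $i$-th coordinate of $x$. Let $\xi_1,\dots,\xi_T$ be independent uniform signs. We construct comparators with $u_t(t)=\xi_t\alpha_t$ for deterministic $\alpha_t\ge0$, and predictions $\tilde x_t$ that depend only on $\xi_1,\dots,\xi_{t-1}$. The losses are

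$$f_t(x)=|x(t)-\xi_t\alpha_t|.$$

Then $u_t$ minimizes $f_t$, and we take $x_t^*=u_t$. Since $x_t$ is independent of $\xi_t$,

$$\mathbb E\,\mathrm{DReg}_T\ge\sum_t\alpha_t.\tag{13}$$

The budgets will hold for every sign sequence, so some fixed instance also satisfies (13). If a construction ends before round $T$, we freeze the comparator and predict it exactly. Those rounds have $\alpha_t=0$ and use neither budget.

**Part (a).** First suppose $E\ge B$. Put $\beta=1-B/E$ and $\sigma=\sqrt{1-\beta^2}$, so that $\sigma E=V(B,E)$. Use epochs $0,\dots,k$ of $L$ rounds each.

Let $\omega_l$ be supported on the coordinates indexed by the rounds of epoch $l$. Its entries have the corresponding signs $\xi_t$ and the magnitudes

$$\sigma,\ \sigma\beta,\ \dots,\ \sigma\beta^{L-2},\ \beta^{L-1}.$$

The entries from position $s$ onward have norm $\beta^{s-1}$, with $0^0=1$. In particular $\|\omega_l\|=1$.

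Let $\varphi=P/(kR_0)$, with $k$ large enough that $\varphi\le\pi/2$. The comparator in epoch $l$ is $u^{(l)}$, where

$$u^{(0)}=R_0\omega_0,\qquad u^{(l)}=\cos\varphi\;u^{(l-1)}+R_0\sin\varphi\;\omega_l.$$

Because $\omega_l\perp u^{(l-1)}$, these points have norm $R_0$, and consecutive ones are at distance at most $R_0\varphi$. Thus $P_T\le P$.

Obtain $\tilde x_t$ from $u_t$ by setting the coordinates $t,t+1,\dots$ to zero. With $B_k=R_0+kR_0\sin\varphi\le B$,

$$\bar E_T=B_k\sum_{s=1}^L\beta^{s-1}\le E,\qquad\sum_t\alpha_t\ge B_k\sigma\sum_{s=1}^L\beta^{s-1}=\frac{B_k}{B}(1-\beta^L)\,V(B,E).$$

The last expression tends to $V(B,E)$ as $k,L\to\infty$. If $E<B$, take the construction for error budget $B$ and multiply all points by $E/B$.

**Part (b).** Set

$$b=\min\{B,E\},\qquad k=\Big\lceil\frac{b}{2R_0}\Big\rceil,\qquad\gamma=\frac{b}{2k},\qquad L=\max\Big\{1,\Big\lfloor\frac{E}{2b}\Big\rfloor\Big\}.$$

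We claim that

$$\gamma\le R_0,\qquad k\gamma L\le E,\qquad2\gamma(k-1)\le P,\qquad kL\le T,\qquad k\gamma\sqrt L\ge\tfrac14\sqrt{bE}.\tag{14}$$

The first two inequalities are immediate, and the last follows from $L\ge E/(4b)$. For the other two, note that $k\le b/R_0$ whenever $b\ge R_0$. If $k\ge2$, this gives $2\gamma(k-1)=b-b/k\le b-R_0\le P$. If $L=1$, then $kL\le\lceil E/D\rceil\le T$. If $L>1$, then $b=B\ge R_0$, so $kL\le E/(2R_0)\le T$.

Use $k$ epochs of length $L$ with zero predictions. In each epoch, the comparator has entries $\xi_t\gamma/\sqrt L$ on that epoch's coordinates and zeros elsewhere. By (14), both budgets hold and

$$\sum_t\alpha_t=k\gamma\sqrt L\ge\frac{V(B,E)}{4\sqrt2}>\frac{V(B,E)}6.$$

**Part (c).** We add hidden coordinates that can be discovered only one at a time, in the manner of Nemirovski & Yudin (1983). Let $q=QT$ and $\nu,\theta\in(0,1)$, and put $\zeta=\nu\min\{R_0,E/T\}/\sqrt q$.

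Multiply the comparators and predictions above by $1-\nu$. Draw $q$ independent uniform values from $[-\zeta,\zeta]$ and place them in coordinates $T+1,\dots,T+q$ of every comparator. Feasibility and both budgets are preserved.

In round $t$, list the coordinates as $i_0=t$, then $i_l=T+l$ for $l\in[q]$, and then the rest. Define

$$f_t(x)=\max_{0\le l<d}\theta^l\,|x(i_l)-u_t(i_l)|.$$

This loss is convex and $1$-Lipschitz, and $u_t$ is its unique minimizer. The oracle returns a subgradient of the first maximizing term, using zero at that term's kink.

Consider a simulated oracle that answers the $l$-th query of the whole game using only the terms $0,\dots,l$. In the simulation, the $l$-th query point is independent of the $l$-th hidden value. Its coordinate $T+l$ is therefore within $\theta D$ of that value with probability at most $\theta D/\zeta$. Outside this event, term $l$ exceeds every later term, and the two oracles give the same answer. The true and simulated games thus coincide except with probability at most $q\theta D/\zeta$.

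In the simulation, $x_t$ is independent of $\xi_t$. Since $f_t$ is at least its term $0$ and lies in $[0,D]$ on $\mathcal K$, the true expected regret is at least

$$(1-\nu)\sum_t\alpha_t-TD\cdot q\theta D/\zeta.$$

Taking $\nu$ and then $\theta$ small enough proves the claim. ∎

### B.6 Proof of Theorem 6

Use the losses $f_t(x)=-\xi_tx$ with independent uniform signs, so that every learner has expected loss zero. After a construction ends, the losses are zero. As before, a bound in expectation over the signs yields a fixed instance.

A sum $S_n$ of $n$ signs has $\mathbb ES_n^2=n$ and $\mathbb ES_n^4\le3n^2$. Hölder's inequality gives $\mathbb E|S_n|\ge\sqrt{n/3}$. The Paley–Zygmund inequality and symmetry give $\Pr(S_n\ge\sqrt n/2)\ge3/32>e^{-3}$.

Call an interval of $mn$ rounds *good* if its signs sum to at least $m\sqrt n/2$. Splitting it into $m$ groups shows that it is good with probability at least $e^{-3m}$.

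**Step 1: the bound without logarithms.** Take $k,\gamma,L$ from (14), with $R_0=D/2$. In each of $k$ epochs of length $L$, predict zero and let the comparator be $\gamma$ times the sign of that epoch's sum. Afterwards, freeze the comparator and predict it exactly. Both budgets hold, and the expected regret is at least

$$k\gamma\sqrt{L/3}=\Omega\big(\min\{E,\sqrt{E(D+P)}\}\big).$$

**Step 2: the logarithm multiplying $P$.** Step 1 proves (7) if $P=0$ or $P>E$. Otherwise put $Z=\min\{P,D\}\,T/(2E)$. Then

$$P\ln(eDT/E)=P\ln Z+P\ln\frac{2eD}{\min\{P,D\}}\le P\ln Z+2P+D.\tag{15}$$

Step 1 therefore also suffices if $Z<e^3$. For $Z\ge e^3$, set

$$k=\lceil P/D\rceil,\qquad\gamma=\frac{P}{2k},\qquad m=\Big\lfloor\min\Big\{\frac EP,\frac{\ln Z}{3}\Big\}\Big\rfloor,\qquad n=\Big\lfloor\frac{E}{Pm}\Big\rfloor.$$

Here $m,n\ge1$ and $\min\{P,D\}/4\le\gamma\le D/2$. Form $k$ consecutive blocks, each consisting of $\lfloor Z\rfloor$ intervals of length $mn$. They fit in the horizon because $kZmn\le ZE/(2\gamma)\le T$. Since $\lfloor Z\rfloor\ge e^{3m}/2$, each block contains a good interval with probability at least $1-e^{-1/2}>1/3$.

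Predict zero throughout. Let the comparator equal $\gamma$ on the first good interval of each block, if there is one, and zero elsewhere. Then $P(u)\le2k\gamma=P$ and $E(u)\le k\gamma mn\le E$. The expected regret is at least

$$\frac{k\gamma m\sqrt n}{6}\ge\frac1{12}\sqrt{\frac{PEm}{2}}=\Omega\big(\min\{E,\sqrt{EP\ln Z}\}\big).$$

Taking the larger of this bound and that of Step 1, and using (15), proves (7).

**Step 3: the logarithm multiplying $D$.** This step adapts a known argument for learners with bounded regret to a baseline (Even-Dar et al., 2008; Streeter & McMahan, 2012). Let $y=E/D$. If $y$ is below a threshold depending only on $\kappa$, then (7) already gives the claim. We may therefore take $y$ large, and set $m=\lfloor(\ln y)/12\rfloor\ge1$ and $n=\lfloor y/m\rfloor$.

Use random signs in the first $mn\le T$ rounds, with zero predictions. Define

$$X(\xi)=\kappa D+\mathbb E\Big[\sum_{t\le mn}\xi_tx_t\ \Big|\ \xi\Big].$$

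The learner's guarantee against the predictions gives $X\ge0$, and $\mathbb EX=\kappa D$. The interval is good with probability at least $y^{-1/4}$. Hence some good sign sequence has $X\le\kappa Dy^{1/4}$.

Fix that sequence, take $u_t=D/2$ for all $t$, and change the predictions to $D/2$ after round $mn$. This does not affect the earlier decisions. We have $P(u)=0$ and $E(u)\le E$. For $y$ large enough in terms of $\kappa$,

$$\mathbb E\,\mathrm{Reg}_T(u)\ge\frac{Dm\sqrt n}{4}-\kappa Dy^{1/4}=\Omega\big(\sqrt{ED\ln(e+E/D)}\big).$$

Taking the larger of this bound and (7) completes the proof. ∎
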